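# Larger Buffers Can Be Exponentially Worse: Tight Rates for Online Gradient Descent in Nonconvex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent (OGD) for pairwise learning compares each new example with a buffer of earlier ones. Yang, Lei, Wang, Yang and Ying showed that a buffer of size one suffices: for smooth nonconvex losses, it brings the squared population gradient down to $O(T^{-1/2})$ after $T$ examples. They asked whether older examples can serve as partners too. We determine how far this guarantee extends. For a first-in-first-out buffer of size $s\le T$, it holds in every dimension if and only if $s=O(\sqrt T\log T)$. For larger $s$, the worst-case rate under the best step sizes is

$$\Theta\Big(\min\Big\{\frac{s}{T\log T},\ \frac{\log\log T}{\log^2T}\Big\}\Big).$$

Thus the classical method that uses all previous examples needs $\exp\big(\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})\big)$ examples to find an $\varepsilon$-stationary point, while keeping one example needs $O(\varepsilon^{-4})$. The lower bound holds in polynomial dimension, for the best iterate, for data-dependent step sizes, and under a Polyak–Łojasiewicz condition. With step size $T^{-1/2}$, enlarging the buffer by a constant factor changes the worst-case error from $O(T^{-1/2})$ to a constant, even when the population risk is convex. We also show that pairing with one uniformly random previous example gives no polynomial rate.

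## 1 Introduction

In AUC maximization, metric learning and related tasks, a model $w$ is evaluated on two examples at a time. The goal is to minimize the population risk $F(w)=\mathbb E_{Z,Z'}[f(w;Z,Z')]$. When examples arrive in a stream, a gradient method must choose earlier examples to pair with the current one. The classical choices are the entire past [14, 16] and a buffer of size $s$ [9, 14, 18]. The resulting generalization bounds improve as $s$ grows, which suggests that a small buffer is only a concession to limited computation.

Yang et al. [15] showed that $s=1$ already gives the usual rates of stochastic gradient descent (SGD). For smooth nonconvex losses they obtained $O(T^{-1/2})$ for the squared gradient. Under the Polyak–Łojasiewicz (PL) condition with parameter $\mu$, they obtained an excess risk bound with leading term $O(1/(\mu^2T))$. For convex losses they also noted that their argument gives $O(\sqrt{s/T})$ with a first-in-first-out (FIFO) buffer of size $s$. They left open whether their results survive when the partner is an arbitrary previous example.

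These analyses point in opposite directions as $s$ grows. We show that, for nonconvex losses, the deterioration is real, although it starts much later than $\sqrt{s/T}$ suggests. Our contributions are as follows.

- We extend the $O(T^{-1/2})$ guarantee to all $s=O(\sqrt T\log T)$ and prove matching upper and lower bounds for every larger buffer. With all previous examples, the rate is $\Theta(\log\log T/\log^2T)$. A single hard problem defeats all step-size sequences in $[T^{-2},1]$ simultaneously.
- Under a PL condition, OGD with all previous examples needs $\exp\big(\Theta(\sqrt{\mu^{-1}\log\mu^{-1}})\big)$ examples to reach a small constant excess risk. With $s=1$, $O(\mu^{-2})$ examples suffice.
- For a constant step size, we locate the transition from the usual SGD guarantee to persistent overfitting. Beyond it, the iterates can leave the minimizers of a convex population risk and stay away for the rest of the run.
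- We answer the question of [15] negatively for nonconvex losses, even when every example serves as a partner at most twice.

Section 2 gives examples and related work, and Section 3 describes the algorithm. Section 4 states the main results and the two general bounds behind them. Section 5 treats other pairing rules, and Section 6 concludes. The proofs are in the Appendix.

## 2 Motivating Examples and Related Work

### 2.1 Motivating Examples

**AUC maximization.** A scoring function $h_w$ is trained with a loss $\ell(h_w(x)-h_w(x'))$ on positive–negative pairs. With a sigmoid link or a smooth neural network, this loss is smooth and nonconvex in $w$.

**Metric and contrastive learning.** The loss depends on the distance between two learned embeddings. Such methods often retain many past examples as partners, so it matters whether retaining more can do harm.

These examples motivate the assumptions. Our hard losses are specially constructed. They show what smoothness and the PL condition alone can guarantee.

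### 2.2 Related Work

Wang et al. [14] and Kar et al. [9] bounded the risk of buffered online learners using covering numbers and Rademacher complexities. Lei et al. [10] treated nonconvex pairwise SGD through uniform convergence of gradients. Such bounds require control of the dimension or of the loss class. Limited-memory kernel methods were studied in [1]. The closest result to ours is the dimension-free analysis of $s=1$ in [15]. We know of no earlier lower bound on the effect of buffer size in that nonconvex setting.

In pointwise learning, SGD with fresh examples has rate $T^{-1/2}$ for the squared gradient [7], and Drori and Shamir [4] proved corresponding lower bounds for SGD. Hardt et al. [8] bounded the exponential growth of perturbations in nonconvex SGD, and Zhang et al. [17] studied the tightness of such stability bounds. Instability alone does not prevent convergence of the population gradient, as one-pass SGD shows.

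Our constructions use ideas from lower bounds for nonsmooth convex learning. Large families of nearly orthogonal directions come from Feldman [5]. Recording the sample in the iterate, and using the record to select an overfitting direction, comes from Amir et al. [2], Schliserman et al. [12] and Livni [11]. Related constructions apply to multi-pass SGD [13] and to empirical risk minimizers [3]. For the gradient methods in that literature, smaller steps restore a polynomial rate. Here we must defeat all admissible step sizes while new examples continually replace the recorded ones. Our upper bound adapts the second-moment argument of Feldman and Vondrák [6] to weighted sums of gradients.

## 3 Online Gradient Descent with a Pairing Rule

Let $z_0,\dots,z_T$ be independent examples from a distribution $\rho$ on $\mathcal Z$. A *pairing rule* specifies, for each $t$, a probability vector $p_t=(p_{t,0},\dots,p_{t,t-1})$.

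> **Algorithm 1: OGD with a pairing rule**
>
> **Inputs:** step sizes $\{\eta_t\}$ and a pairing rule $\{p_t\}$. Set $w_0=0\in\mathbb R^d$.
>
> **For** $t=1,\dots,T$, receive $z_t$ and set
> $$w_t=w_{t-1}-\eta_t\sum_{j<t}p_{t,j}\nabla f(w_{t-1};z_t,z_j).$$

The rule FIFO$(s)$, for $1\le s\le T$, is uniform on the latest $\min\{s,t\}$ indices. FIFO$(1)$ is Algorithm 2 of [15] on $\mathbb R^d$. FIFO$(T)$ uses all previous examples.

## 4 Convergence Analysis

Write $F^*=\inf F$, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The constants $c,C>0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $T$ exceeds a sufficiently large absolute constant.

### 4.1 Tight Rates for FIFO Buffers

**Assumption 1.** We use the following conditions, for all $w,w',z,z'$.

- **(A1)** $\|\nabla f(w;z,z')\|\le1$.
- **(A2)** $\|\nabla f(w;z,z')-\nabla f(w';z,z')\|\le\|w-w'\|$.
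- **(A3)** $f\ge0$ and $F(w_0)\le1$.
- **(A4)** $\|\nabla F(w)\|^2\ge2\mu\big(\min\{F(w),F(w_0)\}-F^*\big)$.

A *problem* is a pair $(f,\rho)$, in any finite dimension, satisfying (A1)–(A3). We assume (A4) only where stated. It is the PL condition truncated at the initial risk. Some truncation is needed, because a nonconstant function with bounded gradient cannot satisfy the PL inequality on all of $\mathbb R^d$.

A step-size sequence is *admissible* if $T^{-2}\le\eta_t\le1$ for every $t$. The upper limit is the reciprocal of the smoothness constant. Monotonicity is not required. Define

$$\mathcal G=\frac{\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla F(w_{t-1})\|^2}{\sum_{t=1}^T\eta_t},\qquad \theta(T,s)=\min\Big\{\frac{s}{T\log T},\frac{\log\log T}{\log^2T}\Big\}.$$

Thus $\mathcal G$ is the expected squared gradient at a randomly selected iterate.

**Theorem 1 (Nonconvex Problems).** *Consider FIFO$(s)$.*

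*(a) There is an admissible sequence, depending only on $T$ and $s$, such that $\mathcal G=O\big(T^{-1/2}+\theta(T,s)\big)$ for every problem.*

*(b) There is a problem, depending only on $T$ and $s$, with a symmetric loss and $d=O(T^3)$, for which the following holds with probability at least $1-1/T$. Simultaneously for all admissible sequences,*

$$\min_{0\le t\le T}\|\nabla F(w_t)\|^2\ge c\,\theta(T,s).$$

**Remark 1.** The bounds match for $s\ge\sqrt T\log T$. The guarantee $O(T^{-1/2})$ is therefore attainable exactly when $s=O(\sqrt T\log T)$. Solving $\theta(T,T)\asymp\varepsilon^2$ gives the sample complexity in the abstract. Since (b) holds for all sequences at once, it covers adaptive step sizes and line searches within the admissible range. Selecting the schedule or the stopping time on a validation set does not help.

The next theorem gives the corresponding separation for the excess risk.

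**Theorem 2 (PL Problems).** *Consider FIFO$(s)$.*

*(a) Under (A4), the sequence in Theorem 1(a) gives*

$$\mathbb E\min_{0\le t\le T}F(w_t)-F^*=O\big((T^{-1/2}+\theta(T,s))/\mu\big).$$

*(b) If $\mu\le c\,\theta(T,s)$, the problem in Theorem 1(b) satisfies (A4). On the same event, all admissible sequences give $\min_tF(w_t)-F^*\ge c$.*

*In particular, fix a sufficiently small constant target for the expected excess risk of the best iterate. As $\mu\to0$, the sample complexity is $O(\mu^{-2})$ for $s=1$ and $\exp\big(\Theta(\sqrt{\mu^{-1}\log\mu^{-1}})\big)$ for $s=T$.*

The rates above require step sizes adapted to the buffer. If the step size is held fixed, the transition is much more abrupt. Define the Huber function

$$\phi(r)=\int_0^r\min\{v_+,1\}\,dv,\qquad v_+=\max\{v,0\}.$$

**Theorem 3 (Constant Step Sizes).** *Consider FIFO$(s)$ with $\eta_t=\eta\in(0,1]$.*

*(a) If $\eta s\le\max\{1,\frac14\log(1/\eta)\}$, then $\mathcal G=O\big(\frac1{\eta T}+\eta\big)$ for every problem.*

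*(b) If $\eta s\ge C\log T$, there is a problem with a symmetric loss, $d=O(T^3)$, and convex population risk*

$$F(w)=F^*+c\,\phi(\|x\|),$$

*where $x$ is a subvector of $w$, such that with probability at least $1-1/T$,*

$$\|x_t\|\ge\tfrac12\qquad\text{for all }t\in[C\eta^{-1}\log T,\ T].$$

**Remark 2.** Take $\eta=T^{-1/2}$. Then $\mathcal G=O(T^{-1/2})$ for $s\le\frac18\sqrt T\log T$, whereas $\mathcal G\ge c$ is possible for $s\ge C\sqrt T\log T$. At this threshold the buffer is completely replaced about $\sqrt T/\log T$ times, and the algorithm overfits its new contents each time. Part (b) concerns the iterates, as do the nonconvex results of [15]. It makes no claim about their average.

### 4.2 Stability and Upper Bounds

The argument of [15] replaces $w_{t-1}$ by an iterate that predates the partner. These iterates can differ by order $\eta s$, which is of order $\log T$ at our threshold. We instead compare with a run in which only the partner has been resampled. Set $\eta_0=0$ and

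$$\gamma_{t,j}=\min\Big\{2,\ 2\Big(\eta_j+\sum_{i=j+1}^{t-1}\eta_ip_{i,j}\Big)\exp\Big(\sum_{i=j+1}^{t-1}\eta_i\Big)\Big\},\qquad \bar\gamma_t=\sum_{j<t}p_{t,j}\gamma_{t,j}.$$

**Theorem 4.** *For every problem, deterministic pairing rule and deterministic positive step sizes,*

$$\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla F(w_{t-1})\|^2\le2+\sum_{t=1}^T\eta_t^2+\sum_{t=1}^T\eta_t\min\big\{8\bar\gamma_t,\ (\|p_t\|+4\bar\gamma_t)^2\big\}.\tag{1}$$

### 4.3 Lower Bounds for Stale Partners

Our general lower bound depends on how often the pairing rule renews its partners.

**Definition 1.** Fix checkpoints $1=t_1<\dots<t_K<t_{K+1}=T$. For $t\in(t_k,t_{k+1}]$, let $q_t=\sum_{j\le t_k}p_{t,j}$. A run is *$\delta$-stale* if

$$\sum_{t\in I}\eta_t(\delta-q_t)\le1\quad\text{for every }k\text{ and every integer interval }I\subseteq(t_k,t_{k+1}].\tag{2}$$

In particular, (2) holds for all step sizes if $q_t\ge\delta$ throughout.

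**Theorem 5.** *Fix checkpoints and $\delta\in[1/T,1]$, and put*

$$\omega=\frac1K\min\Big\{\delta^2,\frac1{\log T}\Big\}.$$

*There is a problem with a symmetric loss and $d=O(T^3)$ that satisfies (A4) with $\mu=c\omega$ and has the following property. On an event of probability at least $1-1/T$, determined by the data alone, every $\delta$-stale run with admissible steps satisfies*

$$\|\nabla F(w_t)\|^2\ge c\omega\quad\text{and}\quad F(w_t)-F^*\ge c\qquad(0\le t\le T).$$

**Remark 3.** The population risk has a long, gentle slope. At each checkpoint, the iterate receives a polynomially small displacement that encodes the examples seen so far. Negative curvature amplifies it once the step sizes have summed to $O(\log T)$. The losses of the recorded examples then create periodic barriers across the slope. These barriers cancel exactly in the population risk, but they stop the algorithm while the recorded examples retain weight $\delta$.

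Each checkpoint therefore allows only $O(\log T)$ of useful total step size. Taking $\delta=(\log T)^{-1/2}$ costs nothing in $\omega$. For this $\delta$, FIFO$(s)$ needs only $O(T/s+\log T/\log\log T)$ checkpoints, which explains the formula for $\theta$.

## 5 Application: Other Choices of the Previous Example

Always pairing with $z_0$ fails for a simple reason: the algorithm then optimizes $\mathbb E_Zf(w;Z,z_0)$. The more substantial case of the question in [15] concerns rules that spread their choices over many examples. Theorem 5 shows that these can fail too. It also applies to reservoir sampling [9, 18].

**Corollary 6.** *For each rule below there is a problem such that, for every deterministic admissible sequence, the stated bound holds with probability at least $1-2/T$.*

*(a) If $z_t$ is paired with $z_{\lfloor t/2\rfloor}$, then $\min_t\|\nabla F(w_t)\|^2\ge c/\log^2T$.*

*(b) If $z_t$ is paired with one uniformly random previous example, chosen independently at each step, then $\min_t\|\nabla F(w_t)\|^2\ge c/\log^3T$.*

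*(c) If $p_t$ is uniform on a reservoir of capacity $s\ge16\log T$, then $\min_t\|\nabla F(w_t)\|^2\ge c/\log^2T$. Here the reservoir at time $t$ is a uniformly distributed subset of $\{0,\dots,t-1\}$ of size $\min\{s,t\}$.*

**Remark 4.** In (a), every example is a partner at most twice. By (c) and Theorem 1, two buffers of the same capacity $\sqrt T$ can behave very differently: FIFO attains $O(T^{-1/2})$, while reservoir sampling has no polynomial rate.

## 6 Conclusion

For smooth nonconvex pairwise losses, using recent partners has a statistical benefit as well as a computational one. The guarantee of [15] extends to FIFO buffers of order $\sqrt T\log T$ and no further, and we determined the rate for every larger buffer. It remains open to find the exact constant in the transition of Theorem 3, and the smallest dimension in which the lower bounds hold.

## A Proof of the General Upper Bound (Theorem 4)

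Define

$$\xi(w;z')=\mathbb E_Z\nabla f(w;Z,z')-\nabla F(w),\qquad b_t=\sum_{j<t}p_{t,j}\,\xi(w_{t-1};z_j).$$

The function $\xi$ has norm at most $2$ and is $2$-Lipschitz in $w$. For fixed $w$, it satisfies $\mathbb E\xi(w;Z')=0$ and $\mathbb E\|\xi(w;Z')\|^2\le1$. Given the past, the gradient used at step $t$ has mean $\nabla F(w_{t-1})+b_t$. By (A1) and (A2),

$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\eta_t\mathbb E\|\nabla F(w_{t-1})\|^2-\eta_t\mathbb E\langle\nabla F(w_{t-1}),b_t\rangle+\eta_t^2/2.\tag{3}$$

Consider two streams that differ only in $z_j$, and let $\Delta_i$ be the distance between their $i$-th iterates. Then $\Delta_j\le2\eta_j$ and

$$\Delta_i\le(1+\eta_i)\Delta_{i-1}+2\eta_ip_{i,j}\qquad(i>j).$$

Hence $\min\{2,\Delta_{t-1}\}\le\gamma_{t,j}$. In particular, for any fixed $z$, changing $z_j$ changes $\xi(w_{t-1};z)$ by at most $2\gamma_{t,j}$.

Fix $t$. Let $w^{(j)}$ be the iterate $w_{t-1}$ computed with $z_j$ replaced by an independent copy $z_j'$. We bound the inner product in (3) in two ways.

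First, the map $w\mapsto\langle\nabla F(w),\xi(w;z_j)\rangle$ is $4$-Lipschitz and bounded in absolute value by $2$. Its expectation at $w^{(j)}$ is zero, because $w^{(j)}$ is independent of $z_j$. Therefore

$$|\mathbb E\langle\nabla F(w_{t-1}),b_t\rangle|\le4\bar\gamma_t.\tag{4}$$

Second, let $X_j=\mathbb E_{z_j'}\xi(w^{(j)};z_j)$, and let $\mathbb E_j$ denote integration over $z_j$. Then

$$\|X_j-\xi(w_{t-1};z_j)\|\le2\gamma_{t,j},\qquad\mathbb E_jX_j=0,\qquad\mathbb E\|X_j\|^2\le1.$$

For $k\ne j$ we also have $\|X_j-\mathbb E_kX_j\|\le2\gamma_{t,k}$. Using $\mathbb E_jX_j=\mathbb E_kX_k=0$, we get

$$\mathbb E\langle X_j,X_k\rangle=\mathbb E\langle X_j-\mathbb E_kX_j,\ X_k-\mathbb E_jX_k\rangle\le4\gamma_{t,j}\gamma_{t,k}.$$

It follows that

$$(\mathbb E\|b_t\|^2)^{1/2}\le2\bar\gamma_t+(\|p_t\|^2+4\bar\gamma_t^2)^{1/2}\le\|p_t\|+4\bar\gamma_t.\tag{5}$$

Combining (4), (5) and $-\langle v,b\rangle\le(\|v\|^2+\|b\|^2)/2$ gives

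$$-\mathbb E\langle\nabla F(w_{t-1}),b_t\rangle\le\tfrac12\mathbb E\|\nabla F(w_{t-1})\|^2+\tfrac12\min\{8\bar\gamma_t,(\|p_t\|+4\bar\gamma_t)^2\}.$$

Substitute this into (3), sum over $t$, and use (A3). This proves (1). ∎

## B Proof of the General Lower Bound (Theorem 5)

### B.1 Recording and Recognizing Examples

The functions constructed below have locally Lipschitz gradients, so smoothness can be checked by bounding their Hessians almost everywhere. Call such a function *tame* if its value, gradient norm and Hessian operator norm are bounded by absolute constants. Averages of tame functions, and sums or products of boundedly many, are tame.

Define $\psi$ on $[0,\infty)$ by

$$\psi(0)=0,\qquad\psi'(r)=\min\{1,(2-r)_+\}.$$

Then $0\le\psi\le3/2$. The derivative $\psi'$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. If $Q\ge0$ has an $O(1)$-Lipschitz gradient, then $\|\nabla Q\|^2=O(Q)$. The chain rule then shows that $\psi(Q)$ is tame.

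Let $M=T^3$, and let $\rho$ be uniform on $\mathcal Z=\{0,1,\dots,M\}$. Let $\mathcal E$ be the event that $z_0,\dots,z_T$ are distinct and nonzero. A union bound gives

$$\Pr(\mathcal E^c)\le\frac{(T+1)(T+2)}{2(M+1)}\le\frac1T.$$

For all sets $A\subseteq[M]$ with $|A|\le T$, choose unit vectors $v_A\in\mathbb R^m$ such that

$$\langle v_A,v_B\rangle\le1/2\qquad(A\ne B).$$

We can take $m=O(T\log T)$. Indeed, there are at most $(M+1)^T$ sets, and two independent normalized sign vectors violate the inequality with probability at most $e^{-m/8}$.

Fix any times $1\le t_1<\dots<t_K<T$ and write $A_k=\{z_0,\dots,z_{t_k}\}$. We use variables

$$u\in\mathbb R^M,\qquad x=(x^1,\dots,x^K)\in(\mathbb R^m)^K,\qquad y\in\mathbb R.$$

Their total dimension is $O(T^3)$. On $\mathcal E$, call $x$ *aligned* if $x^k=r_kv_{A_k}$ with $r_k\ge0$ for every $k$.

The first lemma provides functions that recognize the recorded examples. For $\zeta\in\mathbb R^m$ and $a\in\mathcal Z$, set

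$$\kappa_A(\zeta)=\big(10\langle v_A,\zeta\rangle-9\|\zeta\|\big)_+^2,\qquad Q_a(x)=\sum_{k=1}^K\ \sum_{A\ni a,\,|A|\le T}\kappa_A(x^k),$$

$$D_a(x)=\psi(Q_a(x))-\mathbb E_Z\psi(Q_Z(x)).$$

**Lemma B.1.** *Each $D_a$ is tame, and $\mathbb E_ZD_Z=0$. On $\mathcal E$, every aligned $x$ satisfies*

$$Q_a=\sum_{k:\,a\in A_k}r_k^2,\qquad D_a=\psi(Q_a)-\nu,\qquad\nabla_{x^k}D_a=2\big(\mathbb I_{[a\in A_k]}\psi'(Q_a)-\nu_k\big)x^k,\tag{6}$$

*where $\nu,\nu_k$ do not depend on $a$, and*

$$0\le\nu\le\tfrac32T^{-2},\qquad0\le\nu_k\le T^{-2}\psi'(r_k^2).$$

*Proof.* Let $\ell(\zeta)=10\langle v_A,\zeta\rangle-9\|\zeta\|$. Where $\ell>0$, we have $\ell\le\|\zeta\|$, $\|\nabla\ell\|\le19$ and $\|\nabla^2\ell\|\le9/\|\zeta\|$. Hence $\kappa_A=\ell_+^2$ has an $O(1)$-Lipschitz gradient, which vanishes at the origin.

The support of $\kappa_A$ is a cone about $v_A$ of half-angle $\arccos(0.9)<\pi/6$. Distinct vectors $v_A$ make an angle of at least $\pi/3$, so these cones meet only at the origin. The Hessian of $Q_a$ is therefore block diagonal with $O(1)$ blocks. Thus $\psi(Q_a)$ and $D_a$ are tame.

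At $\zeta=rv_B$ with $r\ge0$, we have $\kappa_A=r^2\mathbb I_{[A=B]}$ and $\nabla\kappa_A=2\zeta\,\mathbb I_{[A=B]}$. This gives (6) with

$$\nu=\frac1{M+1}\sum_{a\in A_K}\psi(Q_a),\qquad\nu_k=\frac1{M+1}\sum_{a\in A_k}\psi'(Q_a).$$

The stated bounds follow from $|A_k|\le T$ and from $Q_a\ge r_k^2$ for $a\in A_k$. ∎

The second lemma provides functions that record the examples and give each block its initial displacement.

**Lemma B.2.** *There are tame functions $W_a(u,x)$, $a\in\mathcal Z$, with $\mathbb E_ZW_Z=0$ and the following property. Run Algorithm 1 with any pairing rule and steps $h_t\in[T^{-3},1/4]$ on a loss*

$$W_a(u,x)+W_{a'}(u,x)+g(x,y;a,a').$$

*On $\mathcal E$, the $W$-terms contribute to the update of $x^k$ only at step $t_k+1$. If $x^k_{t_k}=0$, that contribution is $\sigma v_{A_k}$ for some $\sigma\ge T^{-20}$.*

*Proof.* Let $\beta=T^{-7}$. For every $A\subseteq[M]$, define

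$$\mathcal C_A=\{u:u_a\ge\beta\text{ for }a\in A,\ \ u_a\le0\text{ for }a\notin A\},$$

$$\chi_A(u)=\big(1-9\beta^{-2}\operatorname{dist}(u,\mathcal C_A)^2\big)_+^2.$$

The sets $\mathcal C_A$ are closed and convex, and any two are at distance at least $\beta$. Hence the functions $\chi_A$ have disjoint supports. The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. So $\chi_A$ has gradient $O(\beta^{-1})$ and Hessian $O(\beta^{-2})$. On $\mathcal C_B$ we have $\chi_A=\mathbb I_{[A=B]}$ and $\nabla\chi_A=0$.

Put

$$S(u,x)=\sum_{k=1}^K\ \sum_{|A|=t_k+1}\chi_A(u)\sin\langle v_A,x^k\rangle,$$

$$W_a=-\frac{\sin u_a+\beta^2S}{M}\quad(a\in[M]),\qquad W_0=-\sum_{a\in[M]}W_a.$$

Each set $A$ occurs at most once in $S$, so $\beta^2S$ is tame. All $W_a$ are therefore tame, and they sum to zero.

Work on $\mathcal E$, where $W_0$ is never used. We have $u_0\in\mathcal C_\emptyset$, and we claim that $u_t\in\mathcal C_{\{z_0,\dots,z_t\}}$ for $t\ge1$. Whenever $u_{t-1}$ lies in some $\mathcal C_B$, we have $\nabla_uS=0$, and so

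$$u_{t,a}=u_{t-1,a}+\frac{h_t}{M}\cos(u_{t-1,a})\Big(\mathbb I_{[a=z_t]}+\sum_{j<t}p_{t,j}\mathbb I_{[a=z_j]}\Big).$$

Inductively, every coordinate is nondecreasing and remains in $[0,T/M]$, where the cosine is at least $1/2$. Coordinates of unseen examples remain zero. Coordinate $z_t$ gains at least $T^{-3}/(2M)\ge\beta$ at step $t$. Coordinate $z_0$ does so at step $1$, since $p_{1,0}=1$. This proves the claim.

It follows that $\nabla_{x^k}S(u_{t-1},x)$ vanishes unless $t=t_k+1$. At that step it equals $v_{A_k}$ if $x^k=0$. The contribution to the update is then $\sigma v_{A_k}$ with $\sigma=2h_t\beta^2/M\ge T^{-20}$. ∎

### B.2 Proof of Theorem 5

**Step 1: the problem.** Let

$$\epsilon=\tfrac1{40}\min\{\delta,(\log T)^{-1/2}\},\qquad U(x,y)=4K-\sum_{k=1}^K\psi(\|x^k\|^2)-\epsilon y.$$

Note that $\epsilon\ge T^{-2}$. Define the symmetric loss

$$\tilde f(u,x,y;a,a')=K\phi(U/K)+\tfrac14\sin(y)\big(D_a(x)+D_{a'}(x)\big)+W_a(u,x)+W_{a'}(u,x).$$

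The summands of $U$ involve separate variables, so $\|\nabla U\|^2=O(K)$ and $\|\nabla^2U\|=O(1)$. Thus $K\phi(U/K)$ has gradient $O(\sqrt K)$ and Hessian $O(1)$. It is nonnegative and equals $7K/2$ at the origin. The other terms of $\tilde f$ are tame and have mean zero.

Consequently, for suitable absolute constants $C_1$ and $C_0\ge4$, the loss

$$f(w;a,a')=\frac{\tilde f(\sqrt K\,w;a,a')+C_1}{C_0K}$$

satisfies (A1)–(A3). Writing $(u,x,y)=\sqrt K\,w$ and using the derivative in $y$, we get

$$F(w)-F^*=\frac{\phi(U/K)}{C_0},\qquad\|\nabla F(w)\|^2\ge\frac{\epsilon^2\,\phi'(U/K)^2}{C_0^2K}.\tag{7}$$

Since $(\phi')^2=\min\{2\phi,1\}\ge\frac27\min\{\phi,\frac72\}$, condition (A4) holds with $\mu=\epsilon^2/(7C_0K)$. This is an absolute constant times $\omega$.

The rescaled iterates $(u_t,x_t,y_t)=\sqrt K\,w_t$ follow Algorithm 1 on $\tilde f$, with steps $h_t=\eta_t/C_0\in[T^{-3},1/4]$. We will show that on $\mathcal E$,

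$$\epsilon y_t\le K\qquad(0\le t\le T).\tag{8}$$

Since $\psi\le3/2$, this gives $U\ge K$. Then $\phi'(U/K)=1$ and $\phi(U/K)\ge1/2$, so (7) proves the theorem.

Suppose (8) fails, and stop the run at the first violation. Every step up to and including that one starts at a point where $\phi'(U/K)=1$. The remaining estimates concern these steps.

**Step 2: growth of the blocks.** For $a\in A_k$ and aligned $x$, we have $\psi'(Q_a)\le\psi'(r_k^2)$. Thus the factor in parentheses in (6) has absolute value at most $\psi'(r_k^2)$. Apart from the $W$-terms, the negative gradient of $\tilde f$ in block $k$ is therefore $\lambda x^k$, where

$$\lambda\ge2\psi'(r_k^2)-\tfrac14\cdot2\cdot2\,\psi'(r_k^2)=\psi'(r_k^2)\ge0.$$

By induction and Lemma B.2, the iterates are aligned. Write $x_t^k=r_{t,k}v_{A_k}$. The radius $r_{t,k}$ is zero for $t\le t_k$, is at least $T^{-20}$ at time $t_k+1$, and never decreases. While it is at most $1$, each later step multiplies it by at least $1+h_t\ge e^{h_t/2}$.

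Split $(t_k,t_{k+1}]$ into a *growth phase*, where $r_{t-1,k}<1$, followed by a *blocked phase*, where $r_{t-1,k}\ge1$. Excluding its first and last steps, the growth phase has total step size at most $40\log T$. Hence

$$\sum_{t\text{ in the growth phase}}h_t\le42\log T.\tag{9}$$

**Step 3: motion along the slope.** At step $t$ we have $Q_{z_t}(x_{t-1})=0$, because no nonzero block records $z_t$. Put

$$P_t=\sum_{j<t}p_{t,j}\,\psi(Q_{z_j}(x_{t-1}))\in[0,3/2].$$

By (6),

$$y_t-y_{t-1}=h_t\big(\epsilon-\tfrac14(P_t-2\nu)\cos y_{t-1}\big).$$

Since $\nu/2\le\epsilon\le1/40$, this gives

$$|y_t-y_{t-1}|\le\tfrac14,\qquad y_t-y_{t-1}\le h_t\big(2\epsilon-\tfrac14P_t\cos y_{t-1}\big).\tag{10}$$

In the blocked phase after $t_k$, every $j\le t_k$ has $Q_{z_j}\ge1$. Therefore $P_t\ge q_t$ in that phase.

Call the intervals $J_n=[2\pi n-1,2\pi n+1]$, $n\in\mathbb Z$, *barriers*. On each barrier, $\cos y\ge1/2$. Suppose that, within one phase, $y$ moves from below $J_n$ to above it. Let $t''$ be the first time it is above during this passage, and let $t'$ be the last earlier time it is below. All steps in $I=\{t'+2,\dots,t''\}$ start in $J_n$. By (10), their total displacement is at least $2-1/4$, so

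$$1\le\sum_{t\in I}h_t(2\epsilon-P_t/8).\tag{11}$$

The sets $I$ for different barriers are disjoint.

In a blocked phase, (2) and $2\epsilon\le\delta/8$ bound the right side of (11) by

$$\frac1{8C_0}\sum_{t\in I}\eta_t(\delta-q_t)<1.$$

So no barrier is crossed upward. In a growth phase, each crossing requires $\sum_{t\in I}h_t\ge1/(2\epsilon)$. By (9), at most $84\epsilon\log T$ barriers are crossed.

**Step 4: total progress.** An open interval containing at most $n$ whole barriers has length at most $2\pi n+9$. Thus $y$ rises above its value at the start of a phase by at most $530\epsilon\log T+9$ in a growth phase, and by at most $9$ in a blocked phase. The first step of the run adds at most $1/4$. Throughout the stopped run,

$$\epsilon y_t\le K\big(530\epsilon^2\log T+19\epsilon\big)\le K\Big(\frac{530}{1600}+\frac{19}{40}\Big)<K.$$

This contradicts the assumed violation of (8). The argument is deterministic on $\mathcal E$, so it applies to all admissible $\delta$-stale runs simultaneously. ∎

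## C Proofs of the FIFO Rates (Theorems 1–3)

For FIFO$(s)$, the total weight that example $j$ receives as a partner satisfies

$$\sum_ip_{i,j}\le\sum_{i=j+1}^{j+s}\frac1{\min\{s,i\}}\le1+\log s.\tag{12}$$

This total is at most $1$ when $j\ge s$. Also, $\|p_t\|^2=1/\min\{s,t\}$.

**Proof of Theorem 3(a).** It suffices to bound the right side of (1) by $O(1+\eta^2T)$.

Suppose first that $\eta s\le1$. For $t\ge2s$, all buffer indices are at least $s$, so $\bar\gamma_t\le4e\eta$. For $t<2s$, use $\bar\gamma_t\le2$. Then

$$\sum_t8\eta\bar\gamma_t\le32\eta s+32e\eta^2T=O(1+\eta^2T).$$

Now suppose that $1<\eta s\le\frac14\log(1/\eta)$. Then $s\le\eta^{-2}$, and (12) gives

$$\bar\gamma_t\le2\eta(2+\log s)e^{\eta s}\le2\eta^{3/4}(2+\log s)=O(\sqrt\eta).$$

Moreover,

$$\sum_t\eta\|p_t\|^2\le\eta(1+\log s)+\eta T/s=O(1+\eta^2T).$$

The second entry of the minimum in (1) gives the result. ∎

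**Proof of Theorem 1(a).** The constant step size

$$\eta=\min\{T^{-1/2},(\log T)/(8s)\}$$

is admissible and satisfies $\eta s\le\frac18\log T\le\frac14\log(1/\eta)$. Theorem 3(a) gives $\mathcal G=O(T^{-1/2}+s/(T\log T))$.

It remains to consider the case where the second entry in $\theta(T,s)$ is the smaller one. Then $s\ge\sqrt T$. Choose

$$\eta_t=\frac{\alpha}{t+\sqrt T},\qquad\alpha=\frac{\log T}{4\log\log T}.$$

This sequence is admissible and satisfies

$$\sum_t\eta_t\ge\frac\alpha2\log T,\qquad\sum_t\eta_t^2=O(1),\qquad\sum_t\frac{\eta_t}{t}=O(1).$$

For $j\ge t/\log T$, we have $\sum_{i=j+1}^{t-1}\eta_i\le\alpha\log(t/j)\le\frac14\log T$. By (12),

$$\gamma_{t,j}\le2\alpha(2+\log T)T^{-1/4}=O(1/\log T).$$

FIFO gives the first $n\le t$ indices total weight at most $n/t$. The indices $j<t/\log T$ therefore have total weight at most $1/\log T+1/t$. Hence

$$(\|p_t\|+4\bar\gamma_t)^2=O\big(1/s+1/t+1/\log^2T\big).$$

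Substitution into (1) yields

$$\mathcal G=O\Big(\frac1{\alpha\log T}+\frac1s+\frac1{\log^2T}\Big)=O\Big(\frac{\log\log T}{\log^2T}\Big).\qquad∎$$

**Proof of Theorem 1(b).** Let $\delta=(\log T)^{-1/2}\le1/2$. Starting from $t_1=1$, define

$$t_{k+1}=\min\{t_k+\lceil s/2\rceil,\ \lfloor t_k/\delta\rfloor,\ T\}$$

until $T$ is reached. Consider $t\in(t_k,t_{k+1}]$. If $t\le s$, then $q_t=(t_k+1)/t\ge\delta$. If $t>s$, at most $t-1-t_k\le s/2$ buffer indices exceed $t_k$, so $q_t\ge1/2\ge\delta$. Every run is therefore $\delta$-stale.

Each move to the next checkpoint, except possibly the last, either adds at least $s/2$ or multiplies the time by at least $\lfloor1/\delta\rfloor$. Thus

$$K=O\Big(\frac Ts+\frac{\log T}{\log\log T}\Big).$$

Theorem 5 applies with $\omega=1/(K\log T)\ge c\,\theta(T,s)$. ∎

**Proof of Theorem 2.** By (A4),

$$\min_tF(w_t)-F^*\le\frac1{2\mu}\min_t\|\nabla F(w_t)\|^2.$$

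So (a) follows from Theorem 1(a). Part (b) follows from the application of Theorem 5 just given, since decreasing $\mu$ preserves (A4).

For $s=1$, part (a) shows that $T=O(\mu^{-2})$ suffices. For $s=T$, parts (a) and (b) place the required sample size at $\log^2T/\log\log T\asymp1/\mu$. Equivalently, $\log T\asymp\sqrt{\mu^{-1}\log\mu^{-1}}$. ∎

**Proof of Theorem 3(b).** We use the functions of Section B.1 without the variable $y$. Define

$$f(u,x;a,a')=\frac1{C_0}\Big(\phi(\|x\|)-15\big(D_a(x)+D_{a'}(x)\big)+W_a(u,x)+W_{a'}(u,x)+C_1\Big).$$

For suitable absolute constants $C_1$ and $C_0\ge4$, this loss satisfies (A1)–(A3), whatever the checkpoints are. Its population risk is $F^*+\phi(\|x\|)/C_0$. Let $h=\eta/C_0$, and take $C=502C_0$ in the theorem. The hypothesis $\eta s\ge C\log T$ implies $h\in[T^{-3},1/4]$.

Set $n=\lceil250h^{-1}\log T\rceil$, so that $20\le n\le s$. Define

$$t_0=n,\qquad t_{k+1}=t_k+n_k,\qquad n_k=\lfloor\min\{s,t_k\}/4\rfloor.$$

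Then $n_k\ge\min\{s,t_k\}/5\ge n/5$ and $t_2\le2n\le C\eta^{-1}\log T$. If $t_2>T$, the time range in the theorem is empty. Otherwise, use one block for each $k\ge1$ with $t_k<T$.

We first check that each group of examples stays in the buffer long enough. For $k\ge1$ and $t\in(t_k,t_{k+2}]$,

$$t-t_{k-1}\le3s/4,\qquad t\le(5/4)^3t_{k-1}\le2t_{k-1}.$$

Thus all indices in $(t_{k-1},t_k]$ are in the buffer, and

$$\sum_{t_{k-1}<j\le t_k}p_{t,j}=\frac{n_{k-1}}{\min\{s,t\}}\ge\frac1{10}.\tag{13}$$

Work on $\mathcal E$. At an aligned point, (6) shows that the terms other than $W$ multiply block $i$ by $1+h\lambda_{t,i}$, where

$$\lambda_{t,i}\ge-1-60T^{-2}+30\sum_{j\le t_i,\ j<t}p_{t,j}\psi'(Q_{z_j})\ge-2+30\sum_{j\le t_i,\ j<t}p_{t,j}\psi'(Q_{z_j}).\tag{14}$$

This multiplier is at least $1/2$. By induction and Lemma B.2, all iterates are aligned, and block $k$ has radius at least $T^{-20}$ at time $t_k+1$.

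Fix $k\ge1$ with $t_{k+1}\le T$, and put $N_t=\sum_{i\ge k}\|x_t^i\|^2$. For $j\in(t_{k-1},t_k]$, equation (6) gives $Q_{z_j}(x_{t-1})=N_{t-1}$. Consider a step $t_k+1<t\le\min\{t_{k+2},T\}$. If $N_{t-1}\le1$, then (13) and (14) give $\lambda_{t,i}\ge1$ for all $i\ge k$. The $W$-terms act only on blocks that were zero, so they cannot decrease $N_t$. Therefore

$$N_t\ge\begin{cases}(1+h)^2N_{t-1}\ge e^hN_{t-1},&N_{t-1}\le1,\\ N_{t-1}/4,&N_{t-1}>1.\end{cases}\tag{15}$$

We have $N_{t_k+1}\ge T^{-40}$ and $h(n_k-1)\ge50\log T-1>40\log T$. Hence $N_t$ exceeds $1$ at some time $t\le t_{k+1}$. By (15), it then remains at least $1/4$ through time $\min\{t_{k+2},T\}$.

It follows that $\|x_t\|\ge1/2$ on $[t_{k+1},\min\{t_{k+2},T\}]$. These intervals cover $[t_2,T]$. ∎

## D Proof for Other Pairing Rules (Corollary 6)

Use $t_1=1$ and $t_{k+1}=\min\{2t_k,T\}$, so that $K=O(\log T)$. In each case we verify (2) with probability at least $1-1/T$ and apply Theorem 5.

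For (a), $q_t=1$ throughout. Take $\delta=1$, which gives $\omega\ge c/\log^2T$.

For (b), the $q_t$ are independent Bernoulli variables with means at least $1/2$. Take $\delta=1/(24\log T)$ and write $H_I=\sum_{t\in I}\eta_t$. If (2) fails on $I$, then $H_I>1/\delta$ and $\sum_{t\in I}\eta_tq_t\le H_I/4$. Since $\eta_t\le1$, Hoeffding's inequality bounds the probability of this event by

$$\exp\Big(-\frac{H_I^2}{8\sum_{t\in I}\eta_t^2}\Big)\le e^{-H_I/8}\le T^{-3}.$$

A union bound over at most $T^2$ intervals verifies (2), and $\omega\ge c/\log^3T$.

For (c), $q_t\ge1/2$ when $t\le s$. When $t>s$, it has mean at least $1/2$, and Hoeffding's inequality for sampling without replacement gives

$$\Pr(q_t<1/4)\le e^{-s/8}\le T^{-2}.$$

A union bound over $t$ verifies (2) with $\delta=1/4$, and $\omega\ge c/\log^2T$. ∎
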